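# Routing Capacity and the Sample Complexity of Hierarchical Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical mixture of experts of depth $d$ has exponentially many parameters, and the standard risk bounds grow accordingly. We determine when this growth is real, for an arbitrary class of normalized gates and an arbitrary class of bounded experts containing the constants $\pm1$. The governing quantity is the *routing capacity* $C_d$, the largest mutual information between an input and the leaf to which it is routed. At fixed accuracy and branching factor, the logarithm of the sample complexity is of the order of $C_d$ plus the logarithms of two fat-shattering dimensions, one for a single gate and one for a single expert. This holds up to an additive $O(\ln d)$ and constant factors in the scales. When a mild condition on these dimensions holds, the exact exponential growth rate is $\lim C_d/d$, and it vanishes if and only if the gates are online learnable. For binary Lipschitz half-space and local gates of bounded norm, the worst-case sample complexity on the unit ball is $\exp(\Theta(d^{2/3}))$. We also give a fully data dependent risk bound in terms of an effective number of experts.

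## 1 Introduction

The hierarchical mixture of experts (HMoE) of Jordan and Jacobs [16] sends an input down a tree. At each node a gate assigns probabilities to the $M$ branches, and the output is the average prediction of the experts at the leaves. A tree of depth $d$ has $M^d$ experts. If the gates are soft, every input reaches all of them.

Azran and Meir [2] bounded the Rademacher complexity of this architecture by recursion on the levels. They stressed that model selection calls for tight bounds that do not count parameters. Their recursion loses a factor $M$ per level, so it asks for about $M^{2d}$ examples. Covering the parameter space, as in [11], asks for at least $M^d$. For hard decision trees one can count only the leaves that receive appreciable mass [8], but a soft tree may spread its mass evenly over all its leaves. It is therefore natural to ask which property of the gates determines the cost of depth.

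In this paper we answer this question for all classes of normalized gates, with bounded experts that include the constants $\pm1$. Let $C_d$ be the largest amount of information about an input that $d$ adaptively chosen gates can reveal. Our main result, Theorem 2, states that at fixed accuracy and fixed $M$,

$$\ln(\text{sample complexity})\ \asymp\ C_d+\ln(\text{dimension of one gate})+\ln(\text{dimension of one expert}),$$

up to an additive $O(\ln d)$ and constant factors in the scales of the two dimensions. Under a mild condition on these dimensions, we identify the exact exponential rate (Theorem 3) and show that it is zero precisely for online learnable gates (Theorem 5). Thus online learnability decides a question about i.i.d. samples. We also give a combinatorial formula for $C_d$ up to logarithmic factors (Theorem 4), and find the sharp depth exponent $2/3$ for normalized binary versions of the gates in [2] (Theorem 6). Theorems 1 and 7 treat a given distribution and a given sample.

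Several earlier ideas are close to ours. Bounds exponential in the information retained by a representation were proposed in [22]. Rigorous information bounds for learned representations [18], and for mixtures whose gate is viewed as a channel [19], involve the information between the training set and the learned parameters. Our bounds are uniform over the class, have no such term, and come with converses. For hard gates, $e^{C_d}$ is the largest number of nonempty leaves, for which Bhaskar [5] proved a dichotomy between polynomial and exponential growth. Our upper estimates of $C_d$ adapt methods from sequential prediction [4, 15, 17, 25], with the input in the role of the unknown parameter. What is new, to our knowledge, is the two-sided relation between capacity and sample complexity for arbitrary gates, and its consequences.

## 2 Preliminary results

The letter $c$ denotes positive absolute constants, and all suprema are assumed measurable. Let $\mathcal F$ be a class of functions from $\mathcal X$ to $[-1,1]$. Its empirical Rademacher complexity is

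$$\hat R_N(\mathcal F)=\mathbf E_\sigma\sup_{f\in\mathcal F}\frac1N\sum_{i=1}^N\sigma_if(x_i),$$

where the $\sigma_i$ are independent uniform signs. We write $R_N(\mathcal F,\pi)$ for its mean over an i.i.d. sample from $\pi$. For $0<\gamma<1$, set

$$N(\mathcal F,\gamma)=\min\{N\ge1:\ R_N(\mathcal F,\pi)\le\gamma\text{ for all }\pi\}.$$

We call this the *sample complexity*, for the following standard reason.

**Lemma 1.** *Consider labels $y=\pm1$ and the loss $1-yf(x)$. With $N(\mathcal F,\gamma)$ examples, empirical risk minimization has expected excess risk at most $2\gamma$. If $m<N(\mathcal F,\gamma)$, every algorithm that uses at most $\gamma m/2$ examples and outputs a $[-1,1]$-valued function has expected excess risk above $\gamma/2$ for some distribution.*

*Proof.* The first claim is symmetrization [3]. For the second, take $m$ points with $\hat R_m>\gamma$, label them by random signs, and use the uniform distribution on the labelled points. On average over the signs, the best member of $\mathcal F$ has correlation above $\gamma$ with the labels. The algorithm has correlation at most $\gamma/2$, since the unseen labels are independent of its output. □

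Points $x_1,\dots,x_m$ are *$\delta$-shattered* by $\mathcal F$ if there are thresholds $s_i$ such that every pattern of the alternatives $f(x_i)\le s_i$ and $f(x_i)\ge s_i+\delta$ is realized in $\mathcal F$. The largest such $m$ is $\mathrm{fat}_\delta(\mathcal F)$. We use three known facts.

**(F1)** [1] Let $0<\delta\le1$. On any $N$ points, $\mathcal F$ splits into at most $\exp\big(c(1+\mathrm{fat}_{\delta/4}(\mathcal F))\ln^2(2N/\delta)\big)$ parts of diameter at most $\delta$ in the maximum norm.

**(F2)** [10] For a channel $x\mapsto P(x)$ with a finite output alphabet and Shannon capacity $C$, there is an output distribution $Q$ with $\mathrm{KL}(P(x)\|Q)\le C$ for all $x$.

**(F3)** Given $r$ independent Bernoulli($p$) trials, a threshold on the number of successes distinguishes $\sqrt p\le s$ from $\sqrt p\ge s+\delta$ with error probability at most $e^{-r\delta^2/2}$.

For (F3), the Hellinger affinity of the two boundary distributions is at most $1-\delta^2/2$. Its $r$-th power bounds both errors of their likelihood ratio test, and the errors decrease as $p$ moves away from the boundary.

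## 3 Hierarchical Mixture of Experts Classifiers

Fix $M\ge2$ and $d\ge1$. A *gate* is a map $a=(a_1,\dots,a_M)$ from $\mathcal X$ to the probability vectors of length $M$. Let $\mathcal A$ be any nonempty class of gates and $\mathcal H$ a class of experts.

**Assumption 1.** *The experts take values in $[-1,1]$, and $\mathcal H$ contains the constants $+1$ and $-1$.*

**Definition 1 (Hierarchies).** *A tree $T$ is a complete $M$-ary tree of depth at most $d$, with a gate from $\mathcal A$ at each internal node. For a node $v$, let $P_v(x)$ be the product of the branch probabilities on the path to $v$. The class $\mathcal F_d$ consists of all functions*

$$f(x)=\sum_{\text{leaves }l}P_l(x)h_l(x),\qquad h_l\in\mathcal H.$$

*We write $N_d(\gamma)=N(\mathcal F_d,\gamma)$.*

A tree is a channel. It turns an input $X\sim\pi$ into a random leaf $Z$, with conditional law $P(X)=(P_l(X))_l$ and marginal law $\bar P=\mathbf EP(X)$.

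**Definition 2 (Routing capacity).** *$C_d=\sup_{T,\pi}I(X;Z)$, measured in nats.*

Clearly $C_d\le d\ln M$. The posterior of $X$ at a node is again an input distribution, so the chain rule gives $C_{d+d'}\le C_d+C_{d'}$. Hence the limit

$$\kappa=\lim_{d\to\infty}C_d/d=\inf_dC_d/d$$

exists. To measure single gates and experts, we put $\mathcal G=\{\sqrt{a_j}:a\in\mathcal A,\ j\le M\}$ and

$$V_d(\eta)=1+\mathrm{fat}_{\eta/(4\sqrt{dM})}(\mathcal G)+\mathrm{fat}_{\eta/4}(\mathcal H).$$

*Remark 1.* Consider a Bayesian network with $d$ hidden $M$-valued variables. Suppose that the law of each variable, given any values of its parents, is a gate in $\mathcal A$. Revealing the variables in topological order gives a tree of depth $d$. Our upper bounds therefore apply to these networks, whatever their graph. An extension to graphical models was suggested in [2].

## 4 Bounds for a given input distribution

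Assign a *quota* $q_l\ge0$ to each leaf, and discard the routing probability in excess of it. This gives a truncated classifier and an *overflow*,

$$f_q(x)=\sum_l\min\{P_l(x),q_l\}\,h_l(x),\qquad\omega_q(x)=\sum_l(P_l(x)-q_l)_+ .$$

Let $\mathcal F_d(n)$ be the class of all $f_q$ with $\sum_lq_l\le n$. For such quotas,

$$|f-f_q|\le\omega_q,\qquad1-\omega_q\in\mathcal F_d(n),\tag{1}$$

where the second statement follows by taking all experts equal to $1$. The next Lemma, proved in the Appendix, shows that the total quota takes the place of the number of leaves, even though all the gates are learned.

**Lemma 2.** *For $n\ge1$, $0<\eta\le1$ and every sample of size $N$,*

$$\hat R_N(\mathcal F_d(n))\le B_N(n):=3\eta+c\ln\Big(\frac{2dMN}{\eta}\Big)\sqrt{\frac{n\,dM\,V_d(\eta)}{N}}.$$

In the other direction, a tree can fit the label of any input that it can identify. The proof is Shannon's threshold decoding [21], with the sample as the codebook.

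**Lemma 3.** *For every tree, every $\pi$ and every $n>0$,*

$$R_N(\mathcal F_d,\pi)\ge\mathbf P\{P_Z(X)>n\bar P_Z\}-N/n.$$

*Proof.* Let $D_i=\{l:P_l(x_i)>n\bar P_l\}$, so that $\bar P(D_i)\le1/n$. Put the constant expert $\sigma_i$ at each leaf that lies in $D_i$ and in no other $D_j$. Put $+1$ at the remaining leaves. Then

$$\mathbf E_\sigma\,\sigma_if(x_i)=\sum_{l\in D_i\setminus\bigcup_{j\ne i}D_j}P_l(x_i)\ \ge\ \sum_{l\in D_i}P_l(x_i)-\sum_{j\ne i}\sum_{l\in D_j}P_l(x_i).$$

The mean of the first sum on the right is the probability in the statement. By independence, each $j\ne i$ contributes a term of mean $\mathbf E\bar P(D_j)\le1/n$. □

Define the worst-case overflow at total quota $n$ by

$$\Omega_\pi(n)=\sup_T\min_Q\mathbf E_\pi\,\omega_{nQ}(X),$$

where $Q$ ranges over distributions on the leaves. Truncations of this kind are familiar from channel resolvability [9].

**Theorem 1.** *For every $\pi$, $N$, $n\ge1$ and $0<\eta\le1$,*

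$$\Omega_\pi(n)-N/n\ \le\ R_N(\mathcal F_d,\pi)\ \le\ \Omega_\pi(n)+3B_N(n).$$

*Proof.* With $Q=\bar P$, the mean overflow is at most $\mathbf P\{P_Z(X)>n\bar P_Z\}$. Lemma 3 then gives the lower bound. For the upper bound, give each tree its minimizing quotas $q=nQ$. By (1),

$$\frac1N\sum_i\sigma_if(x_i)\le\frac1N\sum_i\sigma_if_q(x_i)+\Omega_\pi(n)+\sup_{g\in\mathcal F_d(n)}\Big(\mathbf Eg-\frac1N\sum_ig(x_i)\Big).$$

Take the supremum over $f$ and then expectations. By Lemma 2 and symmetrization, the first and last terms contribute at most $B_N(n)$ and $2B_N(n)$. □

Thus, for each distribution, the Rademacher complexity follows the overflow curve. The two bounds differ in sample size by a factor that, apart from logarithms, involves only the accuracy and the complexity of a single path. Taking $\eta=\gamma/36$ and solving $3B_N(n)\le3\gamma/4$ for $N$ gives the following.

**Corollary 1.** *If $\Omega_\pi(n)\le\gamma/4$ for all $\pi$, then $N_d(\gamma)\le cU\ln^2U$, where $U=n\,dM\,V_d(\gamma/36)/\gamma^2$.*

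## 5 Sample complexity and capacity

Theorem 1 concerns the tail of the information density $\ln(P_Z(X)/\bar P_Z)$, whereas capacity concerns its mean. For a single channel these can be very different, since a rare event can carry most of the mean. For a class of hierarchies they are tied together, because every subtree belongs to the class. The next Lemma exploits this through a stopping argument of John–Nirenberg type and a mixture over restart times, as in [23].

For a distribution $Q$ on the leaves, let $Q_v$ be its mass below the node $v$. Let $E(x,Q,K)$ be the set of leaves whose path contains a node $v$ with $P_v(x)>KQ_v$. Summing over the first such nodes shows that

$$Q(E(x,Q,K))\le1/K.\tag{2}$$

We write $\mathbf P_x$ for probability given $X=x$.

**Lemma 4.** *Let $K\ge1$ and $p<1$. Suppose that every tree has a distribution $Q$ with $\mathbf P_x\{Z\in E(x,Q,K)\}\le p$ for all $x$. Then every tree has a distribution $Q^*$ such that, for all $x$,*

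$$\ln\frac{P_Z(x)}{Q^*_Z}\le J\ln\big(KM(d+1)\big),$$

*where $J=J(x,Z)$ is a nonnegative integer with $\mathbf P_x\{J>j\}\le p^j$ for every integer $j\ge1$.*

*Proof.* Let $Q^v$ be the distribution supplied for the subtree rooted at $v$. Define $Q^*$ by the following walk, started at the root. At an internal node $v$, draw $u$ uniformly from $\{0,\dots,d\}$. Follow $Q^v$ for $u$ steps, take one uniformly random step, and start again from the node reached. The walk stops whenever it reaches a leaf.

Fix $x$, and cut the path of $Z$ into segments. A segment starting at $v$ ends at the first node $v'$ where

$$P_{v'}(x)/P_v(x)>KQ^v_{v'},$$

or at the leaf if there is no such node. Let $J$ be the number of segments. Given the path up to $v$, this inequality occurs below $v$ with probability at most $p$. Hence $\mathbf P_x\{J>j\}\le p^j$.

Consider a segment from $v$ to $v'$, and let $v''$ be the parent of $v'$. Then

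$$P_{v'}(x)/P_v(x)\le P_{v''}(x)/P_v(x)\le KQ^v_{v''}.$$

One round of the walk produces exactly this segment with probability at least $Q^v_{v''}/(M(d+1))$. Multiplying over the segments proves the claim. □

We can now state the main result.

**Theorem 2.** *Let $\mathcal A$ be any class of gates and let Assumption 1 hold. For all $d\ge1$ and $0<\gamma<1$,*

$$\ln N_d(\gamma)\ \ge\ (1-\gamma)\,C_d-3\ln(dM)-3,\tag{3}$$

$$\ln N_d(\gamma)\ \le\ c\ln(2/\gamma)\,\big(C_d+\ln(dM)\big)+2\ln V_d(\gamma/36).\tag{4}$$

*The last term is also necessary, up to its scales. For $\gamma\le1/4$,*

$$N_d(\gamma)\ \ge\ \max\Big\{\frac{\mathrm{fat}_{4/\sqrt d}(\mathcal G)}{\sqrt d},\ \frac{\mathrm{fat}_{4\gamma}(\mathcal H)}2\Big\}.\tag{5}$$

*Proof.* We begin with (3). Suppose that $N=N_d(\gamma)$ is finite, and put $\xi=1/(2dM)$, $n=N/\xi$ and $K=n/\xi$. By Theorem 1, $\Omega_\pi(n)\le\gamma+\xi$ for all $\pi$.

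For a fixed tree, $\mathbf E_\pi\omega_{nQ}(X)$ is linear in $\pi$, and is convex and continuous in $Q$ on a compact simplex. The minimax theorem therefore gives a single $Q$ with $\omega_{nQ}(x)\le\gamma+\xi$ for all $x$. For $E=E(x,Q,K)$, inequality (2) yields

$$\mathbf P_x\{Z\in E\}\le\omega_{nQ}(x)+nQ(E)\le\gamma+2\xi=:p.$$

If $p<1$, Lemma 4 applies and $\mathbf E_xJ\le1/(1-p)$. Since $I(X;Z)\le\sup_x\mathrm{KL}(P(x)\|Q^*)$, we get

$$(1-p)\,C_d\le\ln\big(KM(d+1)\big)\le\ln N+\ln(8d^3M^3).$$

This also holds, trivially, if $p\ge1$. As $2\xi C_d\le(\ln M)/M<1/2$, we obtain (3).

For (4), take for each tree the $Q$ given by (F2), and let $\ln K=e(C_d+1)$. Data processing and (2) give

$$\mathbf P_x\{Z\in E\}\ln K-\ln2\le C_d,$$

so Lemma 4 applies with $p=1/e$. Put $j=\lceil\ln(4/\gamma)\rceil$ and $n=(KM(d+1))^j$. Then $\omega_{nQ^*}(x)\le\mathbf P_x\{J>j\}\le\gamma/4$ for all $x$. Corollary 1 and $\ln^2U\le U$ give (4).

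For (5), suppose that $\mathcal F_d$ shatters $m$ points at scale $4\gamma$, and let $\pi$ be uniform on them. Center the functions at the midpoints of the gaps, which does not change $R_N$. At each point choose the side given by the sum of the signs attached to it. Every point then contributes a nonnegative amount to $\sum_i\sigma_if(x_i)$, and a point drawn exactly once contributes at least $2\gamma$. Hence $R_N\ge2\gamma(1-N/m)$, and so $N_d(\gamma)\ge m/2$. Since $\mathcal H\subseteq\mathcal F_d$, the second bound in (5) follows.

Now let $\mathcal G$ shatter $m$ points at scale $\delta=4/\sqrt d$. At least $m\delta/2$ of the thresholds lie in one interval of length $\delta/2$. The corresponding points are $\delta/2$-shattered with a common threshold. Given a pattern on them, place the gate that realizes it at every node, and label the leaves $\pm1$ by the test in (F3). The test errs with probability at most $e^{-2}<1/4$, so $f\ge1/2$ or $f\le-1/2$ as prescribed. Thus $\mathcal F_d$ shatters these points at scale $1\ge4\gamma$, and $N_d(\gamma)\ge m\delta/4$. □

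On the exponential scale, the dependence on $\gamma$ disappears. We need a mild condition, which holds in particular when both dimensions are polynomial in $1/\delta$.

**Assumption 2.** *$\mathrm{fat}_\delta(\mathcal H)<\infty$ for all $\delta>0$, and $\ln(1+\mathrm{fat}_\delta(\mathcal G))=o(\delta^{-2})$ as $\delta\to0$.*

**Theorem 3.** *Under Assumptions 1 and 2, for every $0<\gamma<1$,*

$$\lim_{d\to\infty}\frac1d\ln N_d(\gamma)=\kappa.$$

The proof is in the Appendix. The true base of the exponential growth is therefore $e^\kappa\in[1,M]$.

## 6 When is depth expensive?

We now describe the capacity in combinatorial terms.

**Definition 3.** *A $\delta$-tree for a class of functions is a complete binary tree with a function $g_v$ and a threshold $s_v$ at each internal node, and a point at each leaf. The points below the left child of $v$ must satisfy $g_v(x)\le s_v$, and those below the right child must satisfy $g_v(x)\ge s_v+\delta$. Let $L(\delta)$ be the supremum of the depths of $\delta$-trees for $\mathcal G$.*

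This is the sequential fat-shattering dimension [20] with points and functions exchanged. The next Lemma, proved in the Appendix, combines the expert construction of [4, 20] with an entropy bound in the style of [25]. Square roots of probabilities are used for a related purpose in [15].

**Lemma 5.** *If $0<\delta\le M^{-1/2}$, then $C_d\le L(\delta)\ln(3dM/\delta)+64\,dM\delta^2$.*

**Theorem 4.** *Let $k_d$ be the largest integer $k\in[1,d]$ with $L(\sqrt{k/d})\ge k$, or $0$ if there is none. Then*

$$\frac{k_d}{6\ln(4d)}-2\ \le\ C_d\ \le\ cM(k_d+1)\ln(dM).$$

*Proof.* For the upper bound let $\delta^2=(k_d+1)/d$. If $M\delta^2\le1$, then $L(\delta)\le k_d$ and Lemma 5 applies. Otherwise $C_d\le d\ln M\le M(k_d+1)\ln M$.

For the lower bound assume $k_d\ge1$, and let $\delta^2=k_d/d$. Take a $\delta$-tree of depth $k=\lfloor k_d/(3\ln4d)\rfloor$, and let $X$ be uniform on its $2^k$ points. Descend this tree, deciding each step by (F3) with $r=\lceil2\delta^{-2}\ln4d\rceil$ copies of the corresponding gate. This uses $kr\le d$ levels and identifies $X$ with probability at least $3/4$. Fano's inequality gives $C_d\ge k/2-1$. □

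A class has an *$(\alpha,\beta)$-ladder*, where $\alpha<\beta$, if for every $m$ there are functions $g_1,\dots,g_m$ in the class and points $x_1,\dots,x_m$ with

$$g_i(x_j)\le\alpha\quad(j\le i),\qquad g_i(x_j)\ge\beta\quad(j>i).$$

The following real-valued form of a theorem of Hodges [12] is known (see [7]). We include a proof in the Appendix.

**Lemma 6.** *A class of $[0,1]$-valued functions has arbitrarily deep $\delta$-trees for some $\delta>0$ if and only if it has a ladder. Having a ladder is unaffected by exchanging points and functions.*

We call $\mathcal A$ *online learnable* if the class $\mathcal A_0=\{a_j:a\in\mathcal A,\ j\le M\}$ admits sublinear regret under the absolute loss. By [20], this holds if and only if the sequential fat-shattering dimension of $\mathcal A_0$ is finite at every scale. By Lemma 6, it holds if and only if $\mathcal A_0$ has no ladder.

**Theorem 5.** *We have $\kappa=0$ if and only if $\mathcal A$ is online learnable. Consequently, under Assumption 1, the following are equivalent.*

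*(i) $N_d(\gamma)=e^{o(d)}$ for every $0<\gamma<1$.*

*(ii) Assumption 2 holds and $\mathcal A$ is online learnable.*

*Proof.* If $\mathcal A_0$ has no ladder, neither has $\mathcal G$, so $L(\delta)<\infty$ for all $\delta$. Lemma 5 gives $\kappa\le64M\delta^2$ for all small $\delta$, and hence $\kappa=0$.

Suppose that $\mathcal A_0$ has an $(\alpha,\beta)$-ladder. Let $I_w>0$ be the mutual information of the binary channel whose two inputs have probabilities $w,1-w\in(0,1)$ and success probabilities $\alpha,\beta$. We use probabilistic bisection [13]. Let $X$ be uniform on $x_1,\dots,x_m$, and build a tree from the root down.

At a node reached with probability at least $m^{-1/2}$, every point has posterior mass at most $m^{-1/2}$. We can thus choose $i$ so that $\{x_1,\dots,x_i\}$ has posterior mass within $m^{-1/2}$ of $w$. Place at this node a gate that has $g_i$ as a branch probability. That branch is taken with probability at most $\alpha$ on the chosen set and at least $\beta$ off it. Randomizing the output turns these probabilities into exactly $\alpha$ and $\beta$. By data processing, the step carries information at least $I_w-o(1)$ as $m\to\infty$.

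The other nodes of any level have total probability at most $M^dm^{-1/2}$. Letting $m\to\infty$ in the chain rule gives

$$C_d\ge d\max_wI_w,\tag{6}$$

so $\kappa>0$.

Now (ii) implies (i) by Theorem 3. Conversely, (i) implies $\kappa=0$ by (3), and implies Assumption 2 by (5). □

*Remark 2.* Consider binary gates that compute an affine threshold in $\mathbb R^k$ and flip the result with probability $\xi<1/2$. Let $H$ be the binary entropy. Then $C_1\le\ln2-H(\xi)$, and (6) gives the same rate from below. With any experts satisfying our assumptions,

$$N_d(\gamma)=\exp\big((\ln2-H(\xi))d+o(d)\big).$$

Softness alone therefore does not prevent exponential growth.

## 7 Half-space and local gates

We apply the theory to the two families of gates in [2], in normalized binary form. Let $\mathcal X$ be the unit ball of a Hilbert space, which allows for kernels, and let $W\ge1$. Fix $1$-Lipschitz functions $a:\mathbb R\to[0,1]$ and $h:\mathbb R\to[-1,1]$. The gates are $(a(t),1-a(t))$, where $\|w\|\le W$ and

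$$t=w^\top x\quad\text{(half-space gate)}\qquad\text{or}\qquad t=\|w-x\|^2/2\quad\text{(local gate)}.$$

The experts are the functions $h(v^\top x)$ with $\|v\|\le W$, together with $\pm1$.

**Theorem 6.** *In this setting every tree satisfies $\sum_l\sup_xP_l(x)\le\exp(6(Wd)^{2/3})$, and*

$$N_d(\gamma)\le(2dW/\gamma)^c\,\min\big\{2^d,\ \exp(6(Wd)^{2/3})\big\}.$$

*Let $k=\lfloor\min\{d,(Wd/2)^{2/3}\}\rfloor$. For the ramp $a(t)=\min\{1,t_+\}$, in any dimension at least $k$,*

$$\ln N_d(\gamma)\ge(1-\gamma)k/6-3\ln(2d)-3.$$

*Proof.* For both types of gate, $t$ is an affine function of $z=(x,\|x\|^2)/\sqrt2$ with slope of norm at most $2W$, and $\|z\|\le1$. For a given tree we may project $z$ onto the finite-dimensional span of the slopes.

Let $s=(W^2/d)^{1/3}$. Replace each branch probability $p$ by $(p+2s)/(1+4s)$, and let $\tilde P_l(z)$ be the resulting leaf probabilities, defined for all $z$. Following [17], take the Gaussian mixture $Q_l=\mathbf E\tilde P_l(\xi)$, where $\xi\sim\mathcal N(0,(s/2W)^2I)$. Shifting the Gaussian by $z$ and applying Jensen's inequality gives

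$$\ln Q_l\ge\mathbf E\ln\tilde P_l(z+\xi)-2W^2/s^2.\tag{7}$$

Consider a branch with original probability $p>0$ at $z$. Its modified probability at $z+\xi$ is at least $u/(1+4s)$, where $u=(p-|\zeta|)_++2s$ and $\zeta$ is a centered Gaussian of variance at most $s^2$. We claim that $\mathbf E\ln(u/p)\ge0$.

This is clear if $p\le2s$. Otherwise put $m=\min\{|\zeta|,p\}$, so that $u=p-m+2s$. If $m<2s$, then $m=|\zeta|$ and $u\le2p$. If $m\ge2s$, then $p/u\le m/(2s)$, because $(m-2s)(p-m)\ge0$. In both cases

$$\ln\frac up\ \ge\ \frac{2s-m}{u}\ \ge\ \frac1p\Big(\frac{(2s-|\zeta|)_+}2-\frac{\zeta^2}{2s}\Big).$$

The bracket has mean at least $s/2-s/2=0$, which proves the claim. Summing along the path in (7), we find

$$\ln\frac{P_l(x)}{Q_l}\le\frac{2W^2}{s^2}+4ds=6(Wd)^{2/3}.$$

This proves the first assertion. The quotas $q_l=\sup_xP_l(x)$ have zero overflow, and their sum is also at most $2^d$.

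By contraction, the Rademacher complexities of $\mathcal A_0$ and $\mathcal H$ on $N$ points are at most $cW^2/\sqrt N$ (see [2, Section 4]). A set shattered at scale $\delta$ has Rademacher complexity at least $\delta/2$, and a gap $\delta$ in $\mathcal G$ gives a gap at least $\delta^2$ in $\mathcal A_0$. Hence $V_d(\eta)\le(2dW/\eta)^c$, and Corollary 1 gives the upper bound.

For the lower bound, let $X$ be uniform on $\{0,k^{-1/2}\}^k$. The half-space gate with $w=\min\{W,\sqrt k\}e_i$ never takes its first branch when $X_i=0$. Otherwise it takes that branch with probability $p=\min\{1,W/\sqrt k\}$. Apply this gate $\lceil1/p\rceil$ times for each $i$. This uses at most $\max\{k,2k^{3/2}/W\}\le d$ levels.

A nonzero coordinate is detected with probability at least $1-1/e$. By Pinsker's inequality, each coordinate yields information at least $(1-1/e)^2/2>1/6$. The coordinates are independent, so $C_d\ge k/6$, and (3) completes the proof. □

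For fixed $W$ and $\gamma$, the worst-case sample complexity is thus $\exp(\Theta(d^{2/3}))$. This is smaller than every positive power of the number of experts.

*Remark 3.* The exponent $2/3$ also appears in regret bounds for the logarithmic loss [6, 24], and Theorem 2 explains the connection. It depends on the shape of the gate. For logistic half-space gates, the second derivative of the logarithm of a branch probability is at least $-1/4$. The mixture argument of [17] then applies without modifying the gates and gives $C_d\le W\sqrt d/2$. Gate classes with Rademacher complexities of the same order can therefore have superpolynomially different costs of depth.

## 8 Fully data dependent bounds

Capacity describes the worst tree in the class. For model selection we want a penalty for the tree that was actually trained. Let $\phi:\mathbb R\to[0,\phi_{\max}]$ be $L_\phi$-Lipschitz with $\phi(t)\ge I[t\le0]$. Write $P_e(f)=\mathbf P\{Yf(X)\le0\}$, and let $\hat{\mathbf E}$ denote the average over an i.i.d. labelled sample of size $N$.

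**Theorem 7.** *Let Assumption 1 hold and fix $0<\eta\le1$. With probability at least $1-\delta$, every $f\in\mathcal F_d$ and all quotas with $n=\sum_lq_l\in[1,N]$ satisfy*

$$P_e(f)\le\hat{\mathbf E}\phi(Yf(X))+2L_\phi\hat{\mathbf E}\omega_q(X)+4L_\phi B_N(2n)+(\phi_{\max}+L_\phi)\sqrt{\frac{\ln\big((2+\log_2N)/\delta\big)}{2N}}.$$

*Proof.* Let $\psi(x,y)=\phi(yf_q(x))+L_\phi\omega_q(x)$. By (1),

$$\phi(yf(x))\le\psi(x,y)\le\phi(yf(x))+2L_\phi\omega_q(x).$$

The functions $\psi$ with total quota at most $2^j$ form a class that does not depend on the sample. They take values in $[0,\phi_{\max}+L_\phi]$. By (1), contraction and Lemma 2, their Rademacher complexity is at most $2L_\phi B_N(2^j)$. Apply symmetrization and McDiarmid's inequality [3] to this class, and take a union bound over $j=0,\dots,\lceil\log_2N\rceil$. □

The quotas may be chosen after training. The choice $q_l=\max_iP_l(x_i)$ removes the overflow term, and $n$ becomes the *effective number of experts*

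$$\hat n=\sum_l\max_{i\le N}P_l(x_i)\ \in\ [1,\min\{N,M^d\}].$$

It is computed in one pass over the sample, and its logarithm is the maximal leakage [14] from a sample point to its leaf. For hard gates, $\hat n$ is the number of occupied leaves. For gates that ignore the input it equals $1$, even if all $M^d$ experts are used equally.

## 9 Discussion

We have shown that the statistical cost of a hierarchy is set by the information its routing can extract from the input, together with the complexity of one gate and one expert. This holds for every class of normalized gates. Under Assumption 2 it gives the exact exponential rate, and it identifies online learnability as the boundary between exponential and subexponential cost.

The characterization in Theorem 2 is on a logarithmic scale. At finite depth its coefficients of $C_d$ differ, being $1-\gamma$ and $c\ln(2/\gamma)$, and we do not know the best possible ones. The lower bounds use the freedom to choose each gate and expert separately, so architectures with shared parameters may need fewer examples. Finally, our results are statistical. They do not provide an efficient algorithm for minimizing the bound of Theorem 7.

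## A Proofs of the remaining results

**Proof of Lemma 2.** The idea is to discretize single paths rather than whole trees. Fix the sample. Apply (F1) to $\mathcal G$ at scale $\eta/\sqrt{dM}$, group the gates by the parts containing their $M$ coordinates, and choose one representative from each group. Every gate $a$ then has a representative $\tilde a$ with

$$\sum_j\sqrt{a_j\tilde a_j}\ge1-\frac{\eta^2}{2d}$$

at all sample points. Similarly, choose representatives of the experts at scale $\eta$. Let $K_{\mathcal A}$ and $K_{\mathcal H}$ be the numbers of representatives.

Given $f_q$, replace every gate and expert by its representative, obtaining $\tilde P_l$, $\tilde h_l$ and $\tilde f_q$. By induction on the depth, at each sample point

$$\sum_l\sqrt{P_l\tilde P_l}\ge\Big(1-\frac{\eta^2}{2d}\Big)^d\ge1-\frac{\eta^2}2.$$

Cauchy–Schwarz gives $\sum_l|P_l-\tilde P_l|\le2\eta$, and so $|f_q-\tilde f_q|\le3\eta$ on the sample.

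Regard $(\tilde P_l,\tilde h_l)$ as a pair of vectors in $\mathbb R^N$. Whatever the tree, this pair lies in a fixed set $\Pi$ of size at most $(1+MK_{\mathcal A})^dK_{\mathcal H}$. For $(p,h)\in\Pi$ and $t\ge0$, let

$$S(p,h,t)=\sum_i\sigma_i\min\{p_i,t\}h_i.$$

The squares of the coefficients sum to at most $t\|p\|_1$. Let $\Lambda$ be the maximum of $0$ and the ratios $S(p,h,t)/\sqrt{t\|p\|_1}$, where $(p,h)\in\Pi$ and $t$ is a positive coordinate of $p$. The sub-Gaussian maximal inequality gives

$$\mathbf E\Lambda\le\sqrt{2\ln(N|\Pi|+1)}\le c\ln(2dMN/\eta)\sqrt{dMV_d(\eta)}.$$

As a function of $t$, the sum $S$ vanishes at $0$, is linear between consecutive coordinates of $p$, and is constant after the largest one. Since $\sqrt t$ is concave and increasing, $S(p,h,t)\le\Lambda\sqrt{t\|p\|_1}$ for all $t\ge0$. Using $\sum_l\|\tilde P_l\|_1=N$, we conclude that

$$\sum_i\sigma_i\tilde f_q(x_i)\le\Lambda\sum_l\sqrt{q_l\|\tilde P_l\|_1}\le\Lambda\sqrt{nN}.$$

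Divide by $N$ and take expectations. □

**Proof of Theorem 3.** Fix $\epsilon>0$, and choose $b$ with $(C_b+1)/b<\kappa+\epsilon$. Cut a tree into blocks of $b$ levels, the last possibly shorter. In each block, average the distribution given by (F2) with the uniform distribution. Multiplying along paths defines a distribution $Q$ on the leaves.

Under $\mathbf P_x$, the variable $\ln(P_Z(x)/Q_Z)$ is a sum of at most $\lceil d/b\rceil$ block increments $\Delta$. Given the past, each satisfies

$$\mathbf E\Delta\le C_b+\ln2,\qquad\Delta\le\ln(2M^b),\qquad\mathbf Ee^{-\Delta}\le1.$$

The last two inequalities bound the conditional variance in terms of $b$ and $M$ alone. Chebyshev's inequality for the centered martingale gives

$$\mathbf P_x\{P_Z(x)>e^{(\kappa+\epsilon)d}Q_Z\}\to0\qquad(d\to\infty),\tag{8}$$

uniformly over trees and inputs. Hence $\sup_\pi\Omega_\pi(e^{(\kappa+\epsilon)d})\to0$. Assumption 2 gives $\ln V_d(\gamma/36)=o(d)$. Corollary 1 now shows that $\limsup d^{-1}\ln N_d(\gamma)\le\kappa$.

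For the converse, choose for each $d$ a tree and a distribution with $I(X;Z)\ge C_d-1\ge\kappa d-1$. Let $\iota=\ln(P_Z(X)/\bar P_Z)$. By Markov's inequality, $Q_Z/\bar P_Z>e^{\epsilon d}$ has probability at most $e^{-\epsilon d}$. Together with (8), this gives $\mathbf P\{\iota>(\kappa+2\epsilon)d\}\to0$ for every $\epsilon>0$.

Also, $\iota\le\ln(1/\bar P_Z)$, and the latter exceeds $d\ln M+t$ with probability at most $e^{-t}$. Thus $\iota_+/d$ is uniformly integrable, and $\mathbf E(\iota/d-\kappa)_+\to0$. Since $\mathbf E\iota/d\ge\kappa-1/d$, it follows that $\iota/d\to\kappa$ in $L^1$. Lemma 3 with $n=e^{(\kappa-\epsilon)d}$ then gives

$$N_d(\gamma)\ge(1-\gamma-o(1))\,e^{(\kappa-\epsilon)d}.\qquad\square$$

**Proof of Lemma 5.** Assume $L(\delta)<\infty$. For $S\subseteq\mathcal X$, let $\ell(S)$ be the largest depth of a $\delta$-tree for $\mathcal G$ with points in $S$, and let $\ell(\emptyset)=-1$. A function $g\in\mathcal G$ splits $S$ into the bins

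$$\{x\in S:\ b\delta\le g(x)<(b+1)\delta\},\qquad0\le b\le1/\delta.$$

If $S\ne\emptyset$, two bins whose indices differ by at least $2$ cannot both have the value $\ell(S)$, since joining their trees would give a deeper one. So there is an index $\hat b(S,g)\ge0$ such that all bins other than $\hat b$ and $\hat b+1$ have a smaller value of $\ell$. Set $\hat b(\emptyset,g)=0$.

Fix a tree. We first describe a predictor of the path that knows $x$. It maintains a set $S\ni x$, initially $\mathcal X$. At a node with gate $a$, put $g_j=\sqrt{a_j}$. While there is a $j$ for which the bin $b$ of $x$ is neither $\hat b(S,g_j)$ nor $\hat b(S,g_j)+1$, the predictor takes the least such $j$, replaces $S$ by that bin, and records the triple (level, $j$, $b$). It then sets $u_j=(\hat b(S,g_j)+2)\delta$ and predicts branch $j$ with probability $r_j=u_j^2/\|u\|^2$.

Write $g=(g_j(x))_j$, a unit vector. We have $0<u_j-g_j\le2\delta$, so $1\le\|u\|\le3$. Projection onto the unit ball is a contraction, so $\|g-u/\|u\|\|^2\le4M\delta^2$. Moreover, $g_j/\sqrt{r_j}\le\|u\|\le3$. Bounding the KL divergence by the $\chi^2$ divergence gives

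$$\mathrm{KL}(a(x)\|r)\le\sum_j(g_j-\sqrt{r_j})^2\Big(1+\frac{g_j}{\sqrt{r_j}}\Big)^2\le64M\delta^2.$$

Each prediction depends only on $x$ and the path so far. The leaf distribution $Q^x$ of this predictor therefore satisfies $\mathrm{KL}(P(x)\|Q^x)\le64dM\delta^2$.

Every record lowers $\ell(S)$, so a path produces at most $L(\delta)$ records. There are at most $A=(3dM/\delta)^{L(\delta)}$ possible lists of records. Each list defines a predictor that does not know $x$ and simply makes the listed replacements at the listed levels. Let $Q$ be the average of the leaf distributions of these predictors.

For each $x$ and $l$, one list reproduces all the informed predictions on the path to $l$. Hence $Q_l\ge Q^x_l/A$, and

$$I(X;Z)\le\sup_x\mathrm{KL}(P(x)\|Q)\le\ln A+64dM\delta^2.\qquad\square$$

**Proof of Lemma 6.** Reversing both sequences of a ladder and shifting one index by $1$ exchanges the positions of the high and low values. Transposition has the same effect, up to a shift. This proves the last claim. A ladder gives arbitrarily deep $(\beta-\alpha)$-trees by bisection.

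For the converse we use a standard Ramsey fact. If the internal nodes of a complete binary tree of depth $qm$ receive $q$ colors, there is a monochromatic embedded tree of depth $m$ that respects left and right. To see this, one shows by induction on the depth that the largest monochromatic depths, summed over the colors, are at least the depth of the tree. An embedded tree of a $\delta$-tree is again a $\delta$-tree, once an original leaf is chosen in each of its final branches.

Start with a sufficiently deep $\delta$-tree. At step $i$, let $x_i$ be any point of the current tree. Color each node $v$ by the multiple of $\delta/4$ nearest to $g_v(x_i)$. Pass to a monochromatic embedded tree, with color $t_i$ and root function $g_i$. Either $g_i\le t_i-\delta/2$ at all points on its left side, or $g_i\ge t_i+\delta/2$ at all points on its right side. Continue with that side.

For $j\le i$ we now have $|g_i(x_j)-t_j|\le\delta/8$. For $j>i$, the value $g_i(x_j)$ differs from $t_i$ by at least $\delta/2$, in a direction that depends only on $i$. There are finitely many pairs of a color and a direction, so one pair occurs on arbitrarily long subsequences. These form a ladder with gap $3\delta/8$, after reversal if necessary. □

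## References

1. N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44(4), 1997.
2. A. Azran and R. Meir. Data dependent risk bounds for hierarchical mixture of experts classifiers. In *COLT*, 2004.
3. P.L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3, 2002.
4. S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.
5. S. Bhaskar. Thicket density. *Journal of Symbolic Logic*, 86(1), 2021.
6. B. Bilodeau, D.J. Foster, and D.M. Roy. Tight bounds on minimax regret under logarithmic loss via self-concordance. In *ICML*, 2020.
7. C. Daskalakis and N. Golowich. Fast rates for nonparametric online learning: From realizability to learning in games. In *STOC*, 2022.
8. M. Golea, P.L. Bartlett, W.S. Lee, and L. Mason. Generalization in decision trees and DNF: Does size matter? In *NIPS*, 1997.
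9. T.S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39(3), 1993.
10. D. Haussler. A general minimax result for relative entropy. *IEEE Transactions on Information Theory*, 43(4), 1997.
11. S. He, B. Yang, J. Hu, Z. Gao, and Y. Yang. Towards a statistical understanding of mixture-of-experts. arXiv:2609.03501, 2026.
12. W. Hodges. Encoding orders and trees in binary relations. *Mathematika*, 28, 1981.
13. M. Horstein. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 9(3), 1963.
14. I. Issa, A.B. Wagner, and S. Kamath. An operational approach to information leakage. *IEEE Transactions on Information Theory*, 66(3), 2020.
15. Z. Jia, Y. Polyanskiy, and A. Rakhlin. On the minimax regret of sequential probability assignment via square-root entropy. In *COLT*, 2025.
16. M.I. Jordan and R.A. Jacobs. Hierarchical mixtures of experts and the EM algorithm. *Neural Computation*, 6(2), 1994.
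17. S.M. Kakade and A.Y. Ng. Online bounds for Bayesian algorithms. In *NIPS*, 2004.
18. K. Kawaguchi, Z. Deng, X. Ji, and J. Huang. How does information bottleneck help deep learning? In *ICML*, 2023.
19. A. Khalesi and M.R. Deylam Salehi. Mixture-of-experts under finite-rate gating: Communication–generalization trade-offs. arXiv:2602.15091, 2026.
20. A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *Journal of Machine Learning Research*, 16, 2015.
21. C.E. Shannon. Certain results in coding theory for noisy channels. *Information and Control*, 1(1), 1957.
22. R. Shwartz-Ziv, A. Painsky, and N. Tishby. Representation compression and generalization in deep neural networks. Preprint, 2018.
23. F.M.J. Willems. Coding for a binary independent piecewise-identically-distributed source. *IEEE Transactions on Information Theory*, 42(6), 1996.
24. C. Wu, M. Heidari, A. Grama, and W. Szpankowski. Precise regret bounds for log-loss via a truncated Bayesian algorithm. In *NeurIPS*, 2022.
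25. Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *The Annals of Statistics*, 27(5), 1999.
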